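# Nearly Tight Round Lower Bounds for Distributed Logistic and Ridge Regression on Normalized, Arbitrarily Partitioned Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed solvers for regularized empirical risk minimization (ERM) are usually compared by how often they sum a model-sized vector across the machines. We determine, up to logarithmic factors, how small this number can be. Suppose there are $n$ features, each instance has norm at most one and at most $\nu$ nonzeros, and the ERM condition number satisfies $1\le\kappa\le n\nu^2$. Consider logistic or ridge regression, solved to additive error at most one, with a worst-case partition of the data over at least $26\log_2 n$ machines. The optimal number of rounds is then

$$\tilde\Theta\big(1+\min\{(\kappa\nu/n)^{1/3},\ (\kappa^2/n)^{1/5}\}\big).$$

The main result is the lower bound. It follows from a trade-off between rounds and total bits that holds for all randomized protocols, with no restriction on the content of the messages or on local computation. A method that reuses small sketches of the data attains the bound, and it applies to general smooth convex classification losses.

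## 1 Introduction

When training data are spread over a cluster, every synchronization has a price that faster processors do not reduce. Much work on distributed ERM therefore aims to use fewer rounds of communication. To know when this effort is finished, we need the smallest number of rounds that any method can achieve.

The limited-memory common-directions method of Lee, Wang, Chen, and Lin [11] shows why this is more than a question about gradient evaluations. Each of its iterations sums a gradient and an $m\times m$ projected Hessian across the machines, at a cost of $O(n+m^2)$ words. For $m$ up to $\sqrt n$, the matrix is essentially free. A matrix of that size could also be a compressed copy of the data, and many rounds could deliver a larger copy. Lower bounds that count oracle calls, or that confine the iterates to a linear span, say nothing about such messages. Arjevani and Shamir [1] left assumption-free lower bounds for multiple rounds as an open question.

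We prove such a bound and show that it is nearly tight. All results concern normalized data and worst-case partitions, and the lower bounds use logarithmically many machines. The contributions are the following.

1. For logistic and ridge regression with additive error one, we show that any $R$-round protocol sends $\tilde\Omega(s\min\{\nu,s\})$ bits, where $s=\min\{n,\kappa/R^2\}$. This holds whenever $R$ is below $\min\{\nu,s\}$ by a polylogarithmic factor.
2. We give a method that uses about this much communication once, and then $\tilde O(\sqrt{\kappa/s})$ ordinary rounds. For $\kappa\le n\nu^2$, the two results determine the round complexity in the cost model of [11].
3. In terms of the condition number of the Hessian, we show that the square-root number of rounds is necessary, up to logarithmic factors, unless $\tilde\Omega(n^2)$ bits are sent in total. This covers condition numbers up to nearly $n^2$.

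Section 2 gives the model and the method. Section 3 states the bounds, and Section 4 applies them. Earlier work is discussed in Section 5, and Section 6 concludes. The proofs of the theorems are in the supplementary material that follows the references.

## 2 The Model and a Method

We consider

$$\min_{w\in\mathbf R^n}\quad f(w)\equiv\frac12\|w\|^2+C\sum_{i=1}^l\xi(y_i;w^Tx_i),\tag{2.1}$$

where $n\ge2$ and the instances are partitioned over $K$ machines.

ASSUMPTION 1. *The labels are in $\{-1,1\}$. Each $x_i\in\mathbf R^n$ has $\|x_i\|\le1$ and at most $\nu\le n$ nonzeros. The loss $\xi(y;\cdot)$ is convex, its derivative is $\beta$-Lipschitz, and $|\xi'(y;0)|\le2\beta$. The condition number is $\kappa\equiv\beta Cl\ge1$.*

The logistic loss $\log(1+e^{-yt})$ satisfies the assumption with $\beta=1/4$. The squared loss $(t-y)^2/2$ of ridge regression satisfies it with $\beta=1$.

**2.1 Protocols.** The loss, the parameters, and the index sets of the partition are public. The machines share a random string. The output $w$ is determined by that string and by what was communicated, so it is available on every machine. A protocol *solves* (2.1) *to error* $\epsilon\in(0,1]$ if, on every input, $f(w)-\min f\le\epsilon$ with probability at least $2/3$. We use two models, each with $R\ge1$ rounds.

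- In an *allreduce protocol*, each machine supplies a vector of $n$ words in each round, and all machines receive the sum. A word is an integer of $b$ bits.
- In a *broadcast protocol*, each machine publishes an arbitrary bit string in each round. The protocol uses $Q$ bits if, for each random string, there are at most $2^Q$ possible transcripts.

We write $\Lambda=2nlK\kappa/\epsilon$. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides powers of $\log\Lambda$.

**2.2 Proximal Subproblems.** Choose $1\le s\le\min\{n,\kappa\}$ and let $\tau=\kappa/s$. The accelerated proximal point method [13] reduces (2.1) to $\tilde O(\sqrt\tau)$ evaluations of

$$\operatorname{prox}(u)\equiv\arg\min_w\ f(w)+\frac\tau2\|w-u\|^2.$$

Define

$$c=\frac{\tau u}{1+\tau},\qquad a_i=\sqrt{\frac{\beta C}{1+\tau}}\,x_i,\qquad \phi_i(t)=\frac{C}{1+\tau}\,\xi\Big(y_i;\,t\sqrt{\tfrac{1+\tau}{\beta C}}\Big).$$

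Then $\phi_i'$ is nondecreasing and $1$-Lipschitz, and $\|a_i\|^2\le s/l$. Let $A$ have rows $a_i^T$. The point $w^*=\operatorname{prox}(u)$ is characterized by

$$w^*=c-A^T\alpha^*,\qquad\alpha^*=\phi'(Aw^*),\tag{2.2}$$

where $\phi'$ acts coordinatewise.

**2.3 The Sketch-reuse Method.** We compress $A$ on both sides. Let $S\in\mathbf R^{m\times l}$ select $m$ independent uniform indices $i_1,\dots,i_m$, with scaling $\sqrt{l/m}$. Let $\Omega\in\mathbf R^{m\times n}$ have independent uniform entries $\pm1/\sqrt m$. Given $(w,\alpha)$, the next pair is defined by

$$\begin{aligned}w^+&=c-A^T\big(\alpha+S^TS(\alpha^+-\alpha)\big),\\ \alpha^+&=\phi'\big(A(w+\Omega^T\Omega(w^+-w))\big).\end{aligned}\tag{2.3}$$

To solve (2.3), note that $q=\Omega(w^+-w)$ is the minimizer of

$$\Psi(q)=\frac12\|q-\Omega(c-A^T\alpha-w)\|^2+\frac lm\sum_{j=1}^m\Big[\phi_{i_j}\big(a_{i_j}^T(w+\Omega^Tq)\big)-\alpha_{i_j}a_{i_j}^T\Omega^Tq\Big].\tag{2.4}$$

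Suppose every machine has the sampled labels and the $m\times m$ matrix $Z=SA\Omega^T$. Forming (2.4) then requires only $A^T\alpha$ and the $2m$ numbers $a_{i_j}^Tw$ and $\alpha_{i_j}$. Each machine minimizes (2.4) and updates its own entries of $\alpha$. One more allreduce gives $w^+$.

**Algorithm 1: Sketch-reuse method**

1. Take $m=\Theta(s+\log\Lambda)$ and $L=\Theta(\log\Lambda)$. Draw independent pairs $(S_j,\Omega_j)$ for $j\le L$. Distribute the matrices $Z_j$ and the sampled labels.
2. Set $w_0=u_0=0$. For $t=0,1,\dots,O(\sqrt\tau\log\Lambda)$:
   - Set $c=\tau u_t/(1+\tau)$ and $(w,\alpha)=(0,0)$.
   - For $j=1,\dots,L$, apply (2.3) with $(S_j,\Omega_j)$.
   - Round $w$ to a fine grid with a fresh random shift, and call the result $w_{t+1}$.
   - Set $u_{t+1}=w_{t+1}+\frac{\sqrt{1+\tau}-1}{\sqrt{1+\tau}+1}(w_{t+1}-w_t)$.

The details of rounding and clipping are in Part C of the supplementary material.

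## 3 Complexity Analysis

We begin with a linear system that carries the difficulty of the lower bound. There are $2h$ machines, and machine $i$ holds a $k\times k$ orthogonal matrix $U_i$. These matrices are independent and Haar distributed. Let $e$ denote the first coordinate vector, let $z=1-1/T$, and put

$$U=U_h\cdots U_1,\quad V=U_{2h}\cdots U_{h+1},\quad W=\begin{bmatrix}0&V\\U&0\end{bmatrix},\quad D=\begin{bmatrix}z(I-ee^T)&0\\0&I\end{bmatrix}.$$

The task is to solve

$$(I-DW)x=e.\tag{3.5}$$

Fixed-point iteration does so in $\tilde O(hT)$ rounds, and publishing the input takes $\tilde O(hk^2)$ bits. The next theorem says that, for logarithmic $h$, one of these two costs must nearly be paid.

THEOREM 3.1. *There are absolute constants $c_0,c_1>0$ with the following property. Let $2\le T\le k$ and $h\ge12\log_2k$ be integers. Consider an $R$-round broadcast protocol, which may also use private randomness. Suppose its output satisfies $\|(I-DW)\hat x-e\|\le k^{-3}$ with probability at least $1-c_0$. Let $\mathcal I$ be the mutual information between the transcript and $(U_1,\dots,U_{2h})$, given the shared random string. Then*

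$$(R+1)h>c_1T\qquad\text{or}\qquad h\,\mathcal I>c_1k^2.$$

It matters that the threshold on $\mathcal I$ does not decrease with $T$. A direct round-by-round argument charges the fraction $\mathcal I/k^2$ of leaked information at each of $T$ steps, and so it loses a factor of $T$.

We avoid this loss by following one scalar, $\theta^*=e^TW(I-DW)^{-1}e$, whose typical size is $\sqrt{T/k}$. In the analysis we reveal $W$ on a growing subspace and compute the same scalar from the revealed part. Before one half of the machines speaks, we reveal enough that anything further revealed about that half barely affects the scalar. The scalar then behaves like a martingale with steps of size $O(1/\sqrt k)$. It needs about $T$ steps to reach $\theta^*$.

Embedding independent copies of (3.5) in an ERM problem gives the main result.

THEOREM 3.2. *There is an absolute constant $c>0$ with the following property. Let the loss be logistic or squared, and let $K\ge26\log_2n$. Suppose a broadcast protocol with $R$ rounds and $Q$ bits solves (2.1) to error one under Assumption 1, for given $n,\nu,\kappa$, every $l\le400n^2$, and every partition. Let $s=\min\{n,\kappa/R^2\}$. If $R\le c\min\{\nu,s\}/\log^9n$, then*

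$$Q\ge c\,\frac{s\min\{\nu,s\}}{\log^{16}n}.\tag{3.6}$$

*The hard inputs occupy only $O(\log n)$ machines.*

The product $s\min\{\nu,s\}$ is the cost of sending $s$ instances, each either in full or compressed to $s$ coordinates. Algorithm 1 sends essentially this.

THEOREM 3.3. *Let Assumption 1 hold, and let $1\le s\le\min\{n,\kappa\}$. For every $K$ and every partition, Algorithm 1 solves (2.1) to error $\epsilon$ with words of $O(\log\Lambda)$ bits. It uses an initial allreduce of $\tilde O(s\min\{\nu,s\})$ words, followed by $\tilde O(\sqrt{\kappa/s})$ allreduce operations on $n$ words.*

## 4 Application on Distributed Training

**4.1 The Optimal Number of Rounds.** Define

$$R_0=\min\{(\kappa\nu/n)^{1/3},\ (\kappa^2/n)^{1/5}\}.$$

COROLLARY 4.1. *Let Assumption 1 hold with $\kappa\le n\nu^2$, and let words have $b=\Theta(\log\Lambda)$ bits. There is an allreduce protocol that solves (2.1) to error $\epsilon$ in $\tilde O(1+R_0)$ rounds. For the logistic and squared losses with $K\ge26\log_2n$, every allreduce protocol needs $\tilde\Omega(1+R_0)$ rounds in the worst case, even for $\epsilon=1$.*

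*Proof.* Let

$$s_0=\kappa/R_0^2=\max\{(\kappa n^2/\nu^2)^{1/3},(\kappa n^2)^{1/5}\}.$$

Since $\kappa\le n\nu^2\le n^3$, we have $1\le s_0\le n$. The definition of $R_0$ gives $s_0\min\{\nu,s_0\}=nR_0$, and hence $\min\{\nu,s_0\}\ge R_0$. Theorem 3.3 with $s=\min\{s_0,\kappa\}$ proves the upper bound.

On the inputs of Theorem 3.2, an allreduce protocol can be simulated by broadcasting $O(Rnb\log n)$ bits, because machines without data need not speak. Take $c\le\log^92$. If $R\le cR_0/\log^9n$, the theorem applies with $s\ge s_0$, and it gives $R=\Omega(R_0/(b\log^{17}n))$. ∎

Thus, in this range, polylogarithmically many rounds suffice exactly when $n$ is at least about $\kappa\min\{\nu,\kappa\}$. For dense data, the optimal count falls from about $\kappa^{1/3}$ at $n=\kappa^{1/3}$, through $\kappa^{1/5}$ at $n=\kappa$, to a polylogarithm at $n=\kappa^2$.

All eight data sets of [11] satisfy $\kappa\le n\nu^2$ for logistic regression with $C=1$ and normalized instances. Our logarithmic factors are, however, too large to predict running times on them.

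**4.2 The Condition Number of the Hessian.** The construction also gives the square-root bound of [1], up to logarithmic factors, without a structural assumption.

COROLLARY 4.2. *Let $K\ge26\log_2n$ and $R\le cn/\log^9n$. There is a class of logistic (or ridge) regression problems with $I\preceq\nabla^2f\preceq O(R^2\log^6n)I$ on which every $R$-round broadcast protocol with error one uses $\Omega(n^2/\log^{16}n)$ bits.*

*Proof.* Apply Theorem 3.2 with $\nu=n$ and $\kappa=nR^2$. The Hessian bound is verified at the end of Part B. ∎

## 5 Related Works

The common-directions method is shown in [12] to attain the optimal first-order rates with a suitable subspace. Lower bounds for such methods hold under a span assumption [1] or in the matrix-vector oracle model [4, 18]. The assumption-free bound in [1] is for one round. The works [19, 7] study the total bit complexity of linear systems and regression, and prove quadratic lower bounds in the dimension. We are not aware of a published bound of the form (3.6).

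Our lower bound borrows from communication complexity. Alternating between two groups of players is as in pointer chasing [15]. Revealing the parts of an input on which the transcript has concentrated is the density-restoring idea of [8], which was applied to pointer chasing in [14]. A real vector, unlike a pointer, always overlaps the revealed subspace and can be partly predictable. The products of independent matrices and the scalar martingale address these two difficulties. The recursion in Lemma A.1 is the Schur algorithm, whose coefficients for Haar matrices were studied in [10].

The upper bound mostly combines known ideas. Jin, Karmarkar, Sidford, and Wang [9] reuse samples across proximal steps, obtaining $\tilde O(\sqrt{\kappa/s})$ full gradients with $\tilde O(s)$ sampled instances. Apart from finite precision, their result already gives the branch $(\kappa\nu/n)^{1/3}$, which is $\kappa^{1/3}$ for dense data. The other branch also needs compression of the features. Two-sided sketches for quadratic problems appear in [20, 6]. To handle general losses we use a stability argument in the style of [3]. Rounding to a randomly shifted grid in order to reuse randomness goes back to [16].

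## 6 Conclusions

For normalized data with $\kappa\le n\nu^2$, worst-case partitions, and at least logarithmically many machines, we have determined the round complexity of logistic and ridge regression up to logarithmic factors. No other use of the bandwidth improves polynomially on sending a compressed sample once and then running an accelerated method. We have not settled the cases of two machines, of random partitions, or of $\kappa>n\nu^2$.

---

# Supplementary Material

## A Proof of Theorem 3.1

Suppose for contradiction that

$$(R+1)h\le c_1T\qquad\text{and}\qquad h\,\mathcal I\le c_1k^2.\tag{A.1}$$

The constant $c_1$ is chosen last. Since $k\ge T\ge h/c_1$, we may assume that $k$ and $T$ exceed any fixed constant. Information is measured in nats, and $\delta=10^{-4}$.

**A.1 The Size of the Target.** For a $j\times j$ orthogonal matrix $O$ and a unit vector $u$, define

$$\theta(O,u)=u^TO\big(I-z(I-uu^T)O\big)^{-1}u.$$

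Eliminating the second block of (3.5) shows that $\theta^*=e^TW(I-DW)^{-1}e$ equals $\theta(VU,e)$. The matrix $VU$ is Haar distributed.

LEMMA A.1. *There is an absolute constant $c_0>0$ such that, for $20\le T\le k$,*

$$\Pr\big(|\theta^*|\ge c_0\sqrt{T/k}\big)\ge2c_0.$$

*Proof.* Let $\theta_j=\theta(O,e)$ for Haar $O$ of order $j\ge2$. Write the first column of $O$ as $(\alpha,\rho u)$, where $\rho=\sqrt{1-\alpha^2}$ and $\|u\|=1$. Factoring out the reflection that maps $e$ to this column gives

$$O=\begin{bmatrix}\alpha&\rho u^TO'\\ \rho u&(I-(1+\alpha)uu^T)O'\end{bmatrix},$$

where $O'$ is Haar of order $j-1$ and independent of $(\alpha,u)$.

The solution of $x=e+z(I-ee^T)Ox$ has the form $(1,x')$. With $p=u^TO'x'$, it satisfies

$$x'=z(\rho-\alpha p)u+z(I-uu^T)O'x'.$$

Hence $p=t(\rho-\alpha p)$, where $t=z\,\theta(O',u)$. It follows that

$$\theta_j=\alpha+\rho p=\frac{\alpha+t}{1+\alpha t}.$$

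Here $t$ is distributed as $z\theta_{j-1}$ and is independent of $\alpha$. The variable $\alpha$ is symmetric, with $E\alpha^2=1/j$ and $E\alpha^4\le3/j^2$. Since $|\theta_1|=1$, induction gives $|\theta_j|\le1$.

Let $d=\theta_j-t=\alpha(1-t^2)/(1+\alpha t)$, so that $|d|\le2|\alpha|$. Average over the sign of $\alpha$. The mean of $d$ is $-\alpha^2t(1-t^2)/(1-\alpha^2t^2)$, and the mean of $d^2$ is at least $\alpha^2(1-2t^2)$. For $\mu_j=E\theta_j^2$ and $\mu_j'=E\theta_j^4$, we obtain

$$z^2\Big(1-\frac4j\Big)\mu_{j-1}+\frac1j\le\mu_j\le z^2\mu_{j-1}+\frac4j,\qquad \mu_j'\le z^4\mu_{j-1}'+\frac{32\mu_{j-1}}j+\frac{144}{j^2}.$$

Note that $z^{k/4}\le\exp(-k/(4T))=O((T/k)^2)$. Iterating the upper bound from $j=\lceil k/4\rceil$ gives $\mu_j=O(T/k)$ for $k/2\le j\le k$. Iterating the last inequality over this range gives $\mu_k'=O((T/k)^2)$.

In the same range $z^2(1-4/j)\ge1-10/T$. The last $\lfloor T/2\rfloor$ steps of the lower bound therefore give $\mu_k=\Omega(T/k)$. The Paley–Zygmund inequality, applied to $\theta_k^2$, completes the proof. ∎

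**A.2 Queries and Their Information Cost.** We run the protocol while an observer reveals additional facts about the matrices. The machines do not see these facts. The *history* consists of the shared random string, the messages so far, and the revealed facts.

Call $U_1,\dots,U_h$ the *layers* of group A, and call the other matrices the layers of group B. We give the definitions for A; those for B are the same.

A *path* is a sequence of unit vectors $v_0,\dots,v_h$ with $v_i=U_iv_{i-1}$. The observer reveals only whole paths. Let $\mathcal S_i$ be the span of the $i$th vectors of the revealed paths. Then $U_i$ is known on $\mathcal S_{i-1}$ and maps $\mathcal S_{i-1}^\perp$ onto $\mathcal S_i^\perp$.

A *query at layer $i$* chooses a unit vector $v\perp\mathcal S_{i-1}$ as a function of the history, and reveals the path with $v_{i-1}=v$. It does so one layer at a time, first forward and then backward.

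Each such elementary revelation, and each message, has a likelihood that depends on only one layer. The layers therefore remain independent given the history. Let $\pi_i$ be the conditional law of $U_i$. Let $\lambda_i$ be the uniform law on the orthogonal matrices that agree with the revealed values of $U_i$. Then $\pi_i$ is $\lambda_i$ reweighted by the likelihood of the messages of machine $i$.

The *gain* of revealing $Y=U_iv$ or $Y=U_i^Tv$ is the Kullback–Leibler divergence of the law of $Y$ under $\pi_i$ from its law under $\lambda_i$. Gains are nonnegative.

LEMMA A.2. *For any rule for making queries, the expected sum of all gains is at most $\mathcal I$.*

*Proof.* The potential $\sum_i\mathrm{KL}(\pi_i\|\lambda_i)$ starts at zero and is nonnegative. By the chain rule, a revelation decreases its conditional expectation by exactly the gain.

A message $M$ from machine $i$, sent at history $\mathcal H$, increases the expected potential by

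$$I(M;U_i\mid\mathcal H)=H(M\mid\mathcal H)-H(M\mid U_i,\mathcal H).$$

Let $\mathcal M$ consist of the earlier messages and the shared string, and let $\mathbf U=(U_1,\dots,U_{2h})$. The history contains $\mathcal M$ and is a function of $(\mathcal M,\mathbf U)$. The increase is therefore at most $H(M\mid\mathcal M)-H(M\mid\mathbf U,\mathcal M)$. These terms sum to $\mathcal I$. ∎

Let $F_i^{(j)}$ be the supremum of the expected total gain over adaptive strategies that make $j$ forward revelations of $U_i$ alone. It depends only on $(\pi_i,\lambda_i)$ and is nondecreasing in $j$. After any one forward revelation of $U_i$, the new value of $F_i^{(j-1)}$ has conditional expectation at most the old value of $F_i^{(j)}$.

These are values of finite-horizon Borel control problems with nonnegative rewards. The values are universally measurable, and nearly optimal strategies can be chosen universally measurable [2, Chapters 7–8].

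Call layer $i$ *fresh* if $F_i^{(h)}\le k/1000$, and *regular* if $F_i^{(1)}\le k/100$.

To *clean* a group, repeat the following until all its layers are fresh. Pick a layer that is not fresh and a strategy for it with expected gain above $k/1000$. Execute that strategy as a batch of $h$ queries. The accompanying revelations of other layers do not affect this layer. By Lemma A.2,

$$E[\text{number of cleaning queries}]\le1000\,h\,\mathcal I/k.\tag{A.2}$$

**A.3 Answers from a Clean Group.** Throughout, the total number of queries is at most $\delta k$. Expectations in this subsection are conditional on the current history.

LEMMA A.3. *Suppose at least $h/2$ layers of group A are regular. For every unit $v\perp\mathcal S_0$, the answer $w=Uv$ satisfies*

$$\|Ew\|\le2^{-h/4},\qquad E[ww^T]\preceq\frac{401}kI.\tag{A.3}$$

*Proof.* Take a regular layer $i$, a unit vector $u\perp\mathcal S_{i-1}$, and an orthogonal projection $\Pi$ of rank at most $k/200$. We first show that

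$$E\|\Pi U_iu\|^2\le1/2.\tag{A.4}$$

Under $\lambda_i$, the vector $U_iu$ is uniform on the unit sphere of a space of dimension $k'\ge(1-\delta)k$. The mean of $\|\Pi U_iu\|$ is then at most $0.08$. A $1$-Lipschitz function on this sphere exceeds its mean by $t$ with probability at most $\exp(-(k'-2)t^2/2)$. So the event $\mathcal E=\{\|\Pi U_iu\|\ge1/2\}$ has $\lambda_i(\mathcal E)\le\exp(-k/20)$.

Regularity and data processing give $\pi_i(\mathcal E)\,k/20\le k/100+\log2$. Thus $\pi_i(\mathcal E)\le1/4$, which proves (A.4).

With $\Pi$ of rank one, (A.4) shows that $EU_i$ has norm at most $2^{-1/2}$ as a map from $\mathcal S_{i-1}^\perp$ to $\mathcal S_i^\perp$. For the other layers this norm is at most one. Independence gives $Ew=(EU_h)\cdots(EU_1)v$, and the first claim follows.

Independence also shows that $E[ww^T]$ is obtained from $vv^T$ by applying the maps $\Phi_i(X)=E[U_iXU_i^T]$ in turn. These maps preserve positive semidefiniteness and trace, and they do not increase the operator norm.

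Let layer $i$ be regular, and let $X\succeq0$ be supported on $\mathcal S_{i-1}^\perp$. Split $\Phi_i(X)$ spectrally at the level $200\operatorname{tr}(X)/k$. The upper part has rank at most $k/200$, so its trace is at most $\operatorname{tr}(X)/2$ by (A.4).

At each regular layer, apply this splitting to the upper part carried so far. The lower parts contribute at most $(200/k)(1+1/2+\cdots)=400/k$ to the final operator norm. The last upper part has trace at most $2^{-h/2}\le1/k$. ∎

LEMMA A.4. *Suppose all layers of a group are fresh, and $h$ adaptive queries are made at its first layer. With probability at least $1-2^{-h/4}$, at least $h/2$ layers are regular before each of these queries.*

*Proof.* After $j$ queries, let

$$Y_j=\prod_{i}\big(1+100F_i^{(h-j)}/k\big),$$

where the product is over the layers of the group. A query updates the factors one at a time. Each update leaves the other factors unchanged and does not increase its own factor in expectation. So $Y_j$ is a nonnegative supermartingale, with $Y_0\le1.1^h$.

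If $j<h$ and more than $h/2$ layers are not regular, then $Y_j\ge2^{h/2}$. By the maximal inequality, this ever happens with probability at most $(1.1/\sqrt2)^h\le2^{-h/4}$. ∎

**A.4 The Revealed System.** Let $P$ be the block-diagonal orthogonal projection onto the subspaces on which $U$ and $V$ have been revealed. Both $P$ and $WP$ are determined by the history.

Since $W$ exchanges the two blocks, $\|(DWP)^2\|\le z$. Thus $G=(I-DWP)^{-1}$ exists and $\|G\|\le2T$. This holds for every block-diagonal projection, including $P=I$. Define

$$x=Ge,\qquad y=(I-P)x=(y_A,y_B),\qquad\theta=e^TWPx.$$

Initially $P=0$ and $\theta=0$. For $P=I$ we would have $\theta=\theta^*$.

LEMMA A.5.

*(a) We have $\|y\|\le1$.*

*(b) The history determines a matrix $\Sigma$ and a vector $a$, both of norm at most one, with the following properties. The off-diagonal blocks of $\Sigma$ have rank at most $\operatorname{rank}P$. Let $v\perp\operatorname{range}P$ be a unit vector in one block, and put $w=Wv$ and $g=v^T\Sigma w$. Then $g\ne1$, and replacing $P$ by $P+vv^T$ gives*

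$$\theta'=\theta+\frac{v^Ty}{1-g}\,a^Tw,\qquad y'=(I-vv^T)\Big(y+\frac{v^Ty}{1-g}\,\Sigma w\Big).\tag{A.5}$$

*(c) Any enlargement of $P$ within block A changes $\theta$ by at most $3T\|y_A\|$. The same holds for B.*

*Proof.* (a) We have $x=e+DWPx$ and $e\perp\operatorname{range}D$. Hence $\|x\|^2\le1+\|Px\|^2$.

(b) For $w\perp\operatorname{range}(WP)$, let $q=GDw$, so that $q=D(w+WPq)$. Set

$$\Sigma w=(I-P)q,\qquad a^Tw=e^T(w+WPq),$$

and extend both maps by zero on $\operatorname{range}(WP)$. Every vector $r$ satisfies $\|Dr\|^2\le\|r\|^2-(e^Tr)^2$. Therefore

$$\|q\|^2\le\|w\|^2+\|Pq\|^2-(a^Tw)^2,$$

that is, $\|\Sigma w\|^2+(a^Tw)^2\le\|w\|^2$. Moreover,

$$\Sigma=(I-P)(D+GDWPD)(I-WPW^T)$$

is a block-diagonal matrix plus a matrix of rank at most $\operatorname{rank}P$.

The update multiplies $\det(I-DWP)$ by $1-g$, so $g\ne1$. The new solution satisfies $x'=x+(v^Tx')GDw$. Hence $v^Tx'=v^Ty/(1-g)$, and substitution gives (A.5).

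(c) For the enlarged projection $P'$, we have $\|(P'-P)x\|\le\|y_A\|$ and $x'-x=G'DW(P'-P)x$. The claim follows from

$$\theta'-\theta=e^TW(P'-P)x+e^TWP'(x'-x).\qquad∎$$

**A.5 The Observer's Schedule.** An *advancing query* for group A is a query at its first layer in the direction of $y_A$. If $y_A=0$, any admissible direction is used. Advancing queries for B are defined in the same way.

Each round of the protocol is split into a stage for A followed by a stage for B. A stage has three steps.

1. Make a batch of $h$ advancing queries for the group.
2. Let the machines of the group send their messages for this round.
3. Clean the group.

After round $R$, the output $\hat x$ is known. We add one last stage for each group. It consists of step 1, followed by at most one query that puts the group's block of $\hat x$ into the range of $P$.

All layers are fresh initially, and the stages of one group do not affect the laws of the other. So each group is fresh at the start of each of its stages. There are $2R+2$ stages and at most $N=(2R+2)h\le2c_1T$ advancing queries.

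Let $\eta\le1$ denote the norm of the current group's block of $y$. The observer *aborts*, and makes no more queries, in any of the following cases.

- (i) The next batch or final query would take the total above $\delta k$.
- (ii) Fewer than $h/2$ layers of the group are regular before an advancing query.
- (iii) An advancing query yields $|g|>1/2$.
- (iv) At the end of step 1, $\eta>2^{-h/2}$.

*Aborting is unlikely.* For small $c_1$, case (i) requires at least $\delta k/2$ cleaning queries. By (A.1) and (A.2), it has probability $O(c_1)$. By Lemma A.4, case (ii) has probability at most $(2R+2)k^{-3}$.

Every advancing query that is executed satisfies (A.3). Given the preceding history, it therefore has

$$Eg^2\le401/k,\qquad E(a^Tw)^2\le401/k,\qquad|E\,a^Tw|\le k^{-3}.\tag{A.6}$$

So case (iii) has probability at most $1604N/k=O(c_1)$.

For case (iv), consider an advancing query for A. The factor $I-vv^T$ in (A.5) removes $y_A$. The answer $w$ lies in block B, so only an off-diagonal block of $\Sigma$ contributes to $y_A'$. That block has norm at most one and rank at most $\delta k$. Hence

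$$E\big[\eta'^2\,\mathbf 1\{|g|\le1/2\}\big]\le4\cdot401\,\delta\,\eta^2\le\eta^2/4.$$

The same holds for B. Applying this $h$ times and using Markov's inequality, case (iv) has probability at most $2^{-h}$ per stage. The total probability of aborting is $O(c_1)$.

*The scalar stays small.* By (A.5), an advancing query changes $\theta$ by

$$\eta\,(a^Tw-E\,a^Tw)+\eta\,E\,a^Tw+\eta\,a^Tw\,\frac g{1-g},$$

where the expectations are conditional on the preceding history. We bound the three contributions by (A.6).

- The first terms form a martingale with total variance at most $401N/k$.
- The second terms sum to at most $Nk^{-3}$ in absolute value.
- If there is no abort, each third term is at most $2|a^Tw||g|$ in absolute value, and this bound has mean at most $802/k$.

All remaining changes of $\theta$ occur after step 1 of a stage. By Lemma A.5(c), without an abort they amount to at most $3T2^{-h/2}\le3k^{-5}$ per stage. The final value thus satisfies

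$$E\big[|\theta|\,\mathbf 1\{\text{no abort}\}\big]\le\sqrt{401N/k}+802N/k+O(k^{-2})=O\big(\sqrt{c_1T/k}\big).\tag{A.7}$$

The last step uses $1\le c_1T\le k$.

*The contradiction.* Suppose there is no abort and the protocol succeeds. Then $P\hat x=\hat x$, so $\hat x$ has residual at most $k^{-3}$ in both the revealed system and the true system. It is within $2Tk^{-3}$ of both solutions. Consequently $\theta$ and $\theta^*$ are both within $2Tk^{-3}$ of $e^TW\hat x$, and $|\theta-\theta^*|\le4k^{-2}$.

By (A.7) and Markov's inequality,

$$\Pr\big(|\theta^*|\ge c_0\sqrt{T/k}\big)\le c_0+O(c_1)+O(\sqrt{c_1}/c_0).$$

For small enough $c_1$, this contradicts Lemma A.1. ∎

## B Proof of Theorem 3.2

**B.1 A Sparse System.** Let $c_2$ be a large integer constant, and set

$$h=\lceil12\log_2n\rceil,\qquad T=c_2h^2R,\qquad s'=\frac{s}{8\cdot10^4c_2^2h^7},$$

$$k=\lfloor\min\{\nu-1,s'\}\rfloor,\qquad B=\lfloor s'/k\rfloor,\qquad n'=2hkB,\qquad\Gamma=2hT.$$

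If $c$ is small relative to $c_2$, the hypothesis on $R$ ensures $k\ge T$. We also have $2h\le K$ and

$$hs'\le n'\le n,\qquad10^4\Gamma^2n'\le R^2s\le\kappa.\tag{B.1}$$

Write (3.5) using $2h$ unknown vectors in $\mathbf R^k$:

$$p_1-z(I-ee^T)U_{2h}p_{2h}=e,\qquad p_{i+1}-U_ip_i=0\quad(1\le i<2h).$$

Take $B$ independent copies, and denote the combined system by $Mp=\bar e$. It has order $n'$, and machine $i$ holds the rows that involve the copies of $U_i$. Each row has norm at most $\sqrt2$ and at most $k+1\le\nu$ nonzeros.

Since $\|I-M\|\le1$ and $\|(I-M)^{2h}\|\le z$, we have $\|M\|\le2$ and $\|M^{-1}\|\le\Gamma$. If $\|Mp-\bar e\|\le k^{-3}/(2h)$, then telescoping shows that $(p_1,p_{h+1})$ solves (3.5) with residual at most $k^{-3}$ in every copy.

**B.2 One Call to the ERM Protocol.** Let $\rho\in\mathbf R^{n'}$ satisfy $\|\rho\|\le1/4$, with each entry known to the holder of the corresponding row. Both losses have the form

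$$\xi(y;t)=\text{constant}+\beta\big(t^2/2-\chi yt-\psi(t)\big),\qquad0\le\psi(t)\le t^4/48.$$

For the squared loss, $\chi=1$ and $\psi=0$. For the logistic loss, $\chi=2$, and the bound on $\psi$ follows from $u^2/2-u^4/12\le\log\cosh u\le u^2/2$.

Use each row of $M/2$, padded with zeros, as $400n'$ identical instances. Choose the labels for row $i$ so that their mean $\bar y_i$ is within $2/(400n')$ of $\rho_i/\chi$. Then $d=\chi\bar y$ satisfies $\|d-\rho\|\le0.01$. There are $l=400n'^2$ instances.

Set $C=\kappa/(\beta l)$ and $\gamma=\kappa/n'$. By (B.1), $\gamma\ge10^4\Gamma^2$. Assumption 1 holds, and

$$f(w)=\text{constant}+\frac12\|w\|^2+\gamma J(Mw/2),\qquad J(t)=\frac12\|t-d\|^2-\sum_i\psi(t_i),\tag{B.2}$$

where $M$ acts on the first $n'$ coordinates of $w$. The function $J$ is convex, and $J(d)\le0$.

Let $w$ have error at most one. Comparing it with $2M^{-1}d$ gives

$$J(Mw/2)\le(\Gamma^2+1)/\gamma\le2\cdot10^{-4}.$$

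On the sphere $\|t-d\|=0.05$, we have $J(t)\ge0.00125-0.31^4/48>10^{-3}$. By convexity, the same bound holds outside the sphere. Therefore

$$\|Mw/2-\rho\|\le0.06.\tag{B.3}$$

**B.3 Refinement.** Maintain a public vector $p$ and a public bound $\sigma\ge\|\bar e-Mp\|$, starting with $p=0$ and $\sigma=\sqrt B$. Call the protocol, with fresh randomness, on $\rho=(\bar e-Mp)/(4\sigma)$. By (B.3), the candidate $p+2\sigma w$ has residual at most $\sigma/4$ with probability at least $2/3$.

One more round tests the candidate. Each of the $2h$ machines publishes its share of the squared residual divided by $\sigma^2$, capped at one and rounded up to a multiple of $1/(32h)$. If the sum is at most $1/4$, we accept the candidate and halve $\sigma$. A successful call is always accepted, and every acceptance preserves the invariant.

Only $O(h)$ acceptances are needed to reach $\sigma\le k^{-3}/(2h)$. Hence $O(h)$ calls solve all copies with probability at least $1-c_0$. The combined protocol has $R'=O(hR)$ rounds and $Q'=O(hQ+h^3)$ bits, with constants independent of $c_2$.

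**B.4 Counting Information.** The copies are independent. Their mutual informations with the transcript, given the shared string, therefore sum to at most $Q'$. Some copy has information at most $Q'/B$. Regard the matrices of the other copies as private randomness of their holders, and apply Theorem 3.1 to this copy.

For large $c_2$, we have $(R'+1)h\le c_1T$. Thus

$$Q'>c_1Bk^2/h\ge c_1s'k/(2h).$$

Since $s'k\ge T^2\ge c_2^2h^4$, the $O(h^3)$ term in $Q'$ is absorbed when $c_2$ is large. We conclude that

$$Q=\Omega(s'k/h^2)=\Omega\big(s\min\{\nu,s\}/h^{16}\big).$$

Finally, every objective (B.2) satisfies $I\preceq\nabla^2f\preceq(1+\gamma)I$. When $\kappa=nR^2$, (B.1) gives $\gamma=O(h^6R^2)$, as used in Corollary 4.2. ∎

## C Proof of Theorem 3.3

**C.1 One Inner Step.** We use the following result of [5]. Let $X$ have $n$ columns, let $r\ge1$ and $0<p<1/2$, and let $m$ be at least a large constant times $r+\log(1/p)$. Then, with probability at least $1-p$,

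$$\|X\Omega^T\Omega X^T-XX^T\|\le\tfrac14\big(\|X\|^2+\|X\|_F^2/r\big).$$

Let $Y=SA$, so that $\|Y\|_F^2\le s$. Apply the result to each $a_i^T$ with $r=1$, and to $(I+YY^T)^{-1/2}Y$ with $r=s$. With probability at least $0.9$, all $L$ pairs in Algorithm 1 are then *good*, meaning that

$$\|\Omega a_i\|^2\le2s/l\quad\text{for all }i,\qquad YY^T\preceq2ZZ^T+I.\tag{C.1}$$

LEMMA C.1. *Fix $c,w,\alpha$ independently of $(S,\Omega)$. Let $\Delta=\|w-w^*\|^2+\|\alpha-\alpha^*\|^2$, and let $\Delta^+$ be the same quantity after (2.3). If $m\ge s$, then*

$$E\big[\Delta^+\,\mathbf 1\{\text{good}\}\big]=O(s/m)\,\Delta.$$

*Proof.* Put $\zeta=s/m$ and

$$r_1=A^T(S^TS-I)(\alpha^*-\alpha),\qquad r_2=A(\Omega^T\Omega-I)(w^*-w).$$

Each is an average of $m$ independent centered vectors. Computing variances gives

$$E\|\Omega r_1\|^2=E\|r_1\|^2\le\zeta\|\alpha-\alpha^*\|^2,\qquad E\|Sr_2\|^2=E\|r_2\|^2\le2\zeta\|w-w^*\|^2.$$

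Let $d=\Omega(w^+-w^*)$ and $g=S(\alpha^+-\alpha^*)$. Subtracting (2.2) from (2.3) yields

$$w^+-w^*=-Y^Tg-r_1,\qquad d=-Z^Tg-\Omega r_1.\tag{C.2}$$

The arguments of $\phi'$ in (2.3) and (2.2) differ by $A\Omega^Td+r_2$. Each $\phi_i'$ is nondecreasing and $1$-Lipschitz, so $\|g\|^2\le g^T(Zd+Sr_2)$. Together with (C.2), this gives

$$\|d\|^2+\|g\|^2\le g^TSr_2-d^T\Omega r_1.$$

By the Cauchy–Schwarz inequality,

$$E\big(\|d\|^2+\|g\|^2\big)\le2\zeta\Delta.\tag{C.3}$$

For a good pair, $\|Y^Tg\|^2\le2\|d+\Omega r_1\|^2+\|g\|^2$. With (C.2) and (C.3), this proves the bound for $w^+$.

For $\alpha^+$, fix an $\Omega$ satisfying the first condition of (C.1), and take expectations over the indices. Write $\alpha_i(q)=\phi_i'(a_i^T(w+\Omega^Tq))$. Let $q$ minimize (2.4), and let $q'$ be the minimizer after $i_1$ is replaced by an independent uniform index $i'$.

Let $\Psi_0$ be (2.4) without the term $j=1$. It is $1$-strongly convex, so

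$$\|q-q'\|\le\|\nabla\Psi_0(q)\|+\|\nabla\Psi_0(q')\|.$$

With $v=S(\alpha^+-\alpha)$, optimality of $q$ gives $\|\nabla\Psi_0(q)\|^2\le2\zeta v_1^2$. By exchangeability, $E\|q-q'\|^2\le8\zeta E\|v\|^2/m$. Therefore

$$\begin{aligned}E\|\alpha^+-\alpha^*\|^2&=l\,E(\alpha_{i'}(q)-\alpha^*_{i'})^2\\&\le2l\,E(\alpha_{i'}(q')-\alpha^*_{i'})^2+4s\,E\|q-q'\|^2\\&\le2E\|g\|^2+32\zeta^2E\|v\|^2.\end{aligned}$$

Finally, $E\|v\|^2\le2E\|g\|^2+2\Delta$. Averaging over such $\Omega$ and using (C.3) completes the proof. ∎

**C.2 Finite Precision.** Fix $u$ with $\|u\|\le\Lambda^{O(1)}$, independently of the sketches. Assumption 1 gives $\|\nabla f(0)\|\le2\kappa$ and $|\phi_i'(0)|\le2\sqrt\kappa$. So $w^*$ and $\alpha^*$ lie in known boxes of size $\Lambda^{O(1)}$. We clip the iterates to these boxes after each inner step, which does not increase their error.

All quantities in an inner step are now bounded by $\Lambda^{O(1)}$. Perturbing the transmitted numbers by at most $\eta'\le1$ leaves (2.4) $1$-strongly convex. It changes the gradient at the exact minimizer by at most $\Lambda^{O(1)}\eta'$. Hence it changes $q$, $\alpha^+$, and $w^+$ by at most $\Lambda^{O(1)}\eta'$.

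Choose $m/s$ large enough that the factor in Lemma C.1 is at most $1/8$. Each inner step uses a pair independent of the earlier ones. So the expected squared error, restricted to the event that the pairs used so far are good, contracts by a factor $1/4$ per step, up to an additive $\Lambda^{O(1)}\eta'^2$.

Let $\eta$ be any fixed negative power of $\Lambda$. With suitable $L,b=O(\log\Lambda)$, Markov's inequality shows that the output $\tilde w(u)$ of the inner loop satisfies

$$\Pr\big(\text{all pairs are good and }\|\tilde w(u)-\operatorname{prox}(u)\|>\eta\big)\le\eta.\tag{C.4}$$

**C.3 Reusing the Sketches.** Let the grids have spacing $\sqrt\eta$ and independent uniform shifts. Consider the *ideal run*, which uses the same shifts but evaluates $\operatorname{prox}$ exactly. It is independent of the sketches.

The Moreau envelope $\min_w\{f(w)+\frac\tau2\|w-u\|^2\}$ is $\tau$-smooth and $\tau/(1+\tau)$-strongly convex in $u$. It has the same minimizer $w_{\rm opt}$ as $f$, and $\operatorname{prox}(u)$ is its gradient step of length $1/\tau$. The ideal run is thus Nesterov's method with gradient errors of norm at most $\tau\sqrt{n\eta}$. The bound for this method in [17, Proposition 4] gives

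$$\|w_t-w_{\rm opt}\|\le(2\kappa)^{O(1)}\Big(\big(1-(1+\tau)^{-1/2}\big)^{t/2}+\sqrt{n\eta}\Big).$$

In particular, the ideal iterates are bounded by $\Lambda^{O(1)}$. Since $f$ is $(1+\kappa)$-smooth, the ideal run reaches error $\epsilon$ after $O(\sqrt\tau\log\Lambda)$ steps, provided $\eta$ is a sufficiently small power of $\Lambda$.

At each ideal step, the new shift is independent of $u_t$. With probability at least $1-2n\sqrt\eta$, all points within distance $\eta$ of $\operatorname{prox}(u_t)$ round to the same grid point. Apply (C.4) at every ideal $u_t$ and take a union bound. With probability at least $2/3$, none of the exceptional events occurs, and by induction the actual run coincides with the ideal run.

**C.4 Communication.** To distribute a matrix $Z_j$, the owner of each sampled instance writes into a reserved slot, and the other machines write zeros there. The owner sends the label together with either the $m$ entries of the row of $Z_j$ or the at most $\nu$ index–value pairs of the instance. This costs

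$$O(Lm\min\{\nu,m\})=\tilde O(s\min\{\nu,s\})$$

words in total. Each of the $O(L\sqrt\tau\log\Lambda)$ inner steps then costs $O(n+m)=\tilde O(n)$ words. ∎
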